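# Dynamic Kernel Sparsification with Random Paths in Hash Buckets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a data structure that maintains a $(1\pm\varepsilon)$-spectral sparsifier of the kernel similarity graph of up to $n$ points in $\mathbb R^d$ under insertions and deletions. Earlier dynamic constructions either need a slowly decaying kernel, which excludes the Gaussian, or allow only insertions and preserve only the cluster structure. Ours adapts the dynamic DBSCAN algorithm of Shin et al. (2025), which replaces every hash bucket by a path. It applies to each kernel $\kappa(\|x-y\|_2^2)$ with $\kappa$ non-increasing and log-convex, and so to every continuous radial kernel that is positive definite in all dimensions. For fixed $\varepsilon,\eta>0$ the update time is $\tilde O(dS^{1+\eta})$, where $S=\sup_t\kappa(t)/\kappa(2t)$. For each such kernel, we also show that any explicitly maintained sparsifier must change $\Omega(\min\{n,S^{1-\eta}\})$ edges per update on some input. In particular, if the smallest weight is $\tau$, the optimal exponent of $1/\tau$ is $1/2$ for the Gaussian and Laplacian kernels and $1-1/\sqrt2$ for the exponential kernel. For rational quadratic kernels the update time falls from $n^{o(1)}$ to polylogarithmic.

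## 1 INTRODUCTION

Spectral clustering (Ng et al., 2001) and graph-based semi-supervised learning (Zhu et al., 2003) both begin with a similarity graph, in which every two data points are joined by an edge weighted by a kernel. Both use the graph through its Laplacian. It is therefore natural to replace it by a spectral sparsifier (Spielman and Teng, 2011), a sparse graph with nearly the same Laplacian quadratic form.

Two obstacles arise. First, the similarity graph has quadratically many edges, so the sparsifier must be found without writing the graph down. Second, datasets change. One inserted or deleted point changes $n-1$ edges, so even a graph sparsifier with polylogarithmic time per edge update (Abraham et al., 2016) spends linear time per point.

The first obstacle is well studied. Alman et al. (2020) and Quanrud (2021) obtain almost-linear and near-linear time for slowly decaying kernels. For rapidly decaying kernels, Bakshi et al. (2023) reduce sparsification to $\tilde O(n/\tau^3)$ kernel density queries, where $\tau$ is the smallest weight. They ask for the optimal dependence on $\tau$, noting that it is unknown even for the Gaussian and Laplacian kernels. Macgregor and Sun (2023) use density estimation to build a sparse graph with the weaker property of preserving clusters.

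Less is known about the second. Deng et al. (2022) maintain a spectral sparsifier in $n^{o(1)}$ time per point move, for slowly decaying kernels. Laenen et al. (2025) handle the Gaussian kernel in $n^{1/4+o(1)}$ amortised time, but they support only insertions and guarantee only that clusters are preserved. For spectral sparsification of the Gaussian kernel with deletions, the best bound we know of is $\tilde O(\min\{n,1/\tau\})$, obtained by sampling pairs uniformly. This gains nothing when $\tau=1/n$.

This paper determines the optimal update time of the fully dynamic problem, up to an arbitrarily small change in the exponent, for every log-convex kernel. The answer is the largest factor $S$ by which the kernel drops when the squared distance doubles. Table 1 lists the main cases. This settles the fully dynamic form of the question of Bakshi et al. (2023). It does not settle the static form.

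| Kernel | Earlier bound | Upper bound | Lower bound |
|---|---|---|---|
| Gaussian, $e^{-\lVert x-y\rVert_2^2}$ | $\tau^{-1}$ | $\tau^{-1/2-\eta}$ | $\tau^{-1/2+\eta}$ |
| Laplacian, $e^{-\lVert x-y\rVert_1}$ | $\tau^{-1}$ | $\tau^{-1/2-\eta}$ | $\tau^{-1/2+\eta}$ |
| Exponential, $e^{-\lVert x-y\rVert_2}$ | $\tau^{-1}$ | $\tau^{-(1-1/\sqrt2)-\eta}$ | $\tau^{-(1-1/\sqrt2)+\eta}$ |
| Rational quadratic, $(1+\lVert x-y\rVert_2^2)^{-p}$ | $n^{o(1)}$ | $\mathrm{polylog}(n/\tau)$ | $1$ |

*Table 1: Update time with insertions and deletions, for fixed $\varepsilon,\eta,p$. Factors of $d$ and logarithms are suppressed, and every entry is capped at $n$.*

The starting point is the dynamic DBSCAN algorithm of Shin et al. (2025). They cover a dense neighbourhood graph by the buckets of several locality-sensitive hash tables and keep only a path inside each bucket. A path has degree two, and a point enters or leaves it with a constant number of changes. They use these paths to track connectivity. We show that the same structure captures the whole spectrum if the paths are ordered at random, weighted by bucket size, and each pair is assigned to a suitable bucket. The bounded degree is what makes the random Laplacian concentrate. Their Euler tour trees are not needed.

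Several other tools are borrowed. Weight levels are used as in Charikar et al. (2020). Three-point collision probabilities, and the rate $\tau^{-1/2}$, appear in the density estimators of Charikar and Siminelakis (2017). Alman et al. (2020) already use hash buckets to bound effective resistances. Building many tables from a few pools of functions is a standard device (see Christiani, 2019), and Law and Siu (2003) maintain expanders by splicing vertices into random cycles.

## 2 PRELIMINARIES

A dataset $X\subset\mathbb R^d$ starts empty and changes by one insertion or deletion at a time. Its largest size $n\ge2$ is known. There are $\mathrm{poly}(n)$ updates, and they are *oblivious*: arbitrary, but independent of the algorithm's random choices. Points carry distinct labels, so they may coincide in space. Real arithmetic, rounding, random draws and evaluations of $\kappa$ take unit time.

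Throughout, $\varepsilon\in(0,1/2]$ is the accuracy, $\delta$ is a failure probability, and $\eta\in(0,1)$ is a fixed constant. Hidden constants may depend on $\eta$, and $\tilde O$ hides powers of $\log(n/(\varepsilon\delta\tau))$.

### 2.1 Kernel Graphs

Let $D(x,y)$ denote either $\|x-y\|_2^2$ or $\|x-y\|_1$. All results hold for both choices.

**Definition 1 (Kernel Graph).** A function $\kappa:[0,\infty)\to(0,1]$ with $\kappa(0)=1$ is *admissible* if it is continuous, non-increasing and log-convex. Its *doubling ratio* is
$$S(\kappa):=\sup_{t>0}\frac{\kappa(t)}{\kappa(2t)}.$$
The *kernel graph* $G$ is the complete graph on $X$ with weights $w(x,y):=\kappa(D(x,y))$.

By Schoenberg (1938), a continuous kernel $\kappa(\|x-y\|_2^2)$ is positive definite in every dimension exactly when $\kappa$ is a non-negative mixture of the functions $e^{-\lambda t}$, $\lambda\ge0$. Such mixtures are log-convex by Hölder's inequality, so they are admissible after normalisation.

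We assume that all weights are at least a known $\tau>0$. We may then replace $\kappa$ by $\max\{\kappa,\tau\}$, which is admissible and defines the same graph. For $\kappa(t)=\exp(-t^p)$ with $0<p\le1$, the truncated function has doubling ratio
$$S=\tau^{-(1-2^{-p})},\tag{1}$$
attained where $\kappa(2t)=\tau$. For $\kappa(t)=(1+t)^{-p}$ the ratio is $2^p$ even without truncation.

### 2.2 Spectral Sparsifiers

The Laplacian of a graph $H$ with non-negative weights $w_H$ is defined by $f^\top L_Hf=\sum_{\{x,y\}}w_H(x,y)(f_x-f_y)^2$.

**Definition 2 (Spectral Approximation).** A graph $H$ on $X$ is an *$\varepsilon$-approximation* of $G$ if $(1-\varepsilon)L_G\preceq L_H\preceq(1+\varepsilon)L_G$.

Such a graph preserves all cuts and degrees. By the Courant–Fischer theorem, it also preserves each eigenvalue of the normalised Laplacian within a factor $(1+\varepsilon)/(1-\varepsilon)$. We use two known results.

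**Lemma 1 (Theorem 1.1 of Tropp, 2012).** Let $Y_i$ be finitely many independent random matrices of dimension at most $n$, with $0\preceq Y_i\preceq\rho I$ and $\sum_i\mathbb EY_i=I$. Then $\Pr[\|\sum_iY_i-I\|>\varepsilon]\le2n\exp(-\varepsilon^2/(3\rho))$.

**Lemma 2 (Theorem 4.1 of Abraham et al., 2016).** Let a graph on $n$ vertices, with ratio at most $W\ge2$ between its edge weights, undergo oblivious edge insertions and deletions. For any constant $c$, with probability at least $1-n^{-c}$ one can maintain an $\varepsilon$-approximation of it with $n\varepsilon^{-2}\,\mathrm{polylog}(n)\log W$ edges, in amortised time $\varepsilon^{-2}\,\mathrm{polylog}(n)$ per edge update.

By Lemma 2, it is enough to maintain an approximation $H$ that changes slowly. Its size can be reduced afterwards.

## 3 DYNAMIC SPARSIFICATION ALGORITHM

We use the ball-carving hash of Andoni and Indyk (2006) for the Euclidean distance, and the random grids of Rahimi and Recht (2007) for $\ell_1$. Appendix A proves their guarantees in the following form.

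**Lemma 3.** There is a constant $\beta=\beta(\eta)\ge1$ with the following property. For every constant $N\ge1$ and every scale $t>0$, there is a random function $h$ on $\mathbb R^d$, which can be drawn and evaluated in $O(d)$ expected time, such that for all $x,y$, with $u=D(x,y)/t$:

1. if $u\le1$, then $\Pr[h(x)=h(y)]\ge e^{-(1+\eta)\beta}$;
2. $\Pr[h(x)=h(y)]\le(1+u/N)^{-N\beta}$.

A pair $\{x,y\}$ has *level* $\ell$ if $2^{-\ell-1}<w(x,y)\le2^{-\ell}$. Thus $0\le\ell\le\log_2(1/\tau)$. The *scale* of level $\ell$ is
$$t_\ell:=\sup\{t:\kappa(t)>2^{-\ell-1}\}\in(0,\infty].$$
Pairs of level $\ell$ have $D(x,y)\le t_\ell$, and $\kappa(t)\ge2^{-\ell-1}$ for every finite $t\le t_\ell$. The integers $k,R,q_\ell,m_\ell,s_\ell$ below are fixed in Section 4.3.1.

**Definition 3 (Hash Tables).** Each level $\ell$ has $R$ *groups*. A group consists of $k$ *pools*, and a pool is a list of $m_\ell$ functions. Each function concatenates $q_\ell$ hashes from Lemma 3 at scale $t_\ell$, and all draws are independent. If $t_\ell=\infty$, the functions are constant. A *table* of a group is a choice of one function from each of its pools. The *buckets* of a table are the classes of points of $X$ that agree on all $k$ chosen functions.

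A pair may share many buckets, and some of them may be unusually large because a distant cluster has fallen into them. A path through such a bucket would represent the pair by a rare and very heavy edge. To prevent this, each pair is represented in only one bucket, chosen to be nearly the smallest of several independent options.

**Definition 4 (Candidates and Owner).** Let $\{x,y\}$ have level $\ell$, and consider a group of that level. If every pool contains a function on which $x$ and $y$ agree, choose the first such function in each pool. The bucket containing $x$ and $y$ in the resulting table is the pair's *candidate* in this group.

Draw one global offset $\xi$ uniformly from $[0,1)$, and define the *class* of a bucket by $\mathrm{cls}(B):=\lfloor\log_2|B|+\xi\rfloor$. The *owner* of a pair is its candidate of least class, with ties broken by group number. A pair without candidates has no owner.

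Which buckets are a pair's candidates does not depend on the other points, although its owner does. The owner has less than twice the size of any candidate.

**Definition 5 (Path Graph).** Each bucket $B$ of level $\ell$ holds $s_\ell$ paths, each visiting all its points in a random order. Each path $P$ has its own uniform offset $\xi_P\in[0,1)$ and a rounded size
$$b_P:=2^{\lfloor\log_2|B|+\xi_P\rfloor-\xi_P}.$$
A *link* is an edge of one of these paths. A link $\{x,y\}$ of $P$ is *active* if $B$ is the owner of $\{x,y\}$, and it then has weight
$$\frac{\ln2}{s_\ell}\,b_P\,w(x,y).\tag{2}$$
The graph $H$ is the sum of all active links.

The rounding ensures that weights and classes seldom change. Since $b_P=|B|\,2^{-V}$ with $V$ uniform on $[0,1)$,
$$|B|/2<b_P\le|B|,\qquad\mathbb E\,b_P=\frac{|B|}{2\ln2}.\tag{3}$$

When a bucket changes class, links in other buckets may become active or inactive. We find them through *watch lists*. If a link lies in a candidate $B$ of its endpoints, it is entered in the list $\mathcal W(B',\mathrm{cls}(B))$ for every candidate $B'$ of those endpoints.

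**Algorithm 1: DynamicSparsifier**

```
Initialise()
  Draw all pools and the offset ξ. Let H be empty.

AddPoint(x) / DeletePoint(x)
   1  Q ← ∅
   2  for each table, with B the bucket of x in that table:
   3      add x to B / remove x from B
   4      for each path P of B:
   5          insert x at a uniformly random position of P /
                remove x from P, joining its neighbours if it had two
   6          Withdraw each destroyed link; put each new link in Q
   7          if b_P changed: put all links of P in Q
   8      if cls(B) moved between j and j+1:
   9          put all links of B, W(B,j) and W(B,j+1) in Q
  10  Refresh each link in Q that still exists

Withdraw(e)
  Remove e from all watch lists and subtract its stored weight from H.

Refresh(e), for a link e in bucket B
  Withdraw(e). Compute the level, candidates and owner of its endpoints.
  If B is a candidate: add e to W(B', cls(B)) for each candidate B'.
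  If B is the owner: add e to H with weight (2).
```

A bucket is opened, with fresh path offsets, when it receives its first point, and closed when it loses its last. Lines 7–9 are skipped in these two cases. In all other cases its size changes by a factor of at most two, so its class changes by at most one.

## 4 THEORETICAL RESULTS

Until Corollary 1, let $S$ be an upper bound on $S(\kappa)$ with $2\le S\le n$.

### 4.1 Time Complexity

**Theorem 1.** With the parameters of Section 4.3.1, Initialise and each call to AddPoint or DeletePoint take expected time $\tilde O(d\,S^{1+11\eta}/\varepsilon^2)$.

*Proof.* Each point stores its value under every pool function, renamed to an integer through a dictionary. At level $\ell$, drawing the functions or computing these values takes $\tilde O(dm_\ell)$ expected time, because $k$ is constant and $R,q_\ell$ are logarithmic. Paths are doubly linked lists, and each bucket supports uniform sampling of its members, so line 5 takes $\tilde O(1)$ time. Withdraw also takes $\tilde O(1)$ time. Refresh computes one weight and scans the stored values of two points, in time $\tilde O(d+\max_\ell m_\ell)$.

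It remains to count the links handled. Fix the hash functions, which determines all bucket sizes. Consider a bucket $B$ of level $\ell$ whose size moves between $b$ and $b+1$, in either direction, and write $s=s_\ell$. If $b=0$, the work is $\tilde O(s)$. Suppose $b\ge1$.

Line 6 handles at most $3s$ links. Each $b_P$ changes with probability $\log_2(1+1/b)\le2/b$, and each path has at most $b$ links. Line 7 therefore handles at most $2s$ links in expectation.

The class of $B$ also changes with probability at most $2/b$. Fix a value of $\xi$ for which it moves between $j$ and $j+1$. Size $b$ then has class $j$, so every bucket of class $j$ or $j+1$ has size at least $2^{j-\xi}>b/2$.

Entries are added to watch lists only on line 10, so we may bound the two lists as they stood before the update. Each of their entries joins one of at most $b^2$ pairs in $B$, and lies in one of that pair's at most $R$ candidates, of class $j$ or $j+1$. Given the hash functions and $\xi$, every path is uniformly ordered (Theorem 2). Two given points are adjacent in a uniform order of $b'$ points with probability $2/b'$, which here is at most $4/b$. The lists thus have expected total length at most $b^2\cdot R\cdot s\cdot4/b=4Rsb$. Line 9 handles at most
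$$\frac2b\,(sb+4Rsb)=O(Rs)$$
links in expectation.

A point lies in $Rm_\ell^k$ buckets of level $\ell$. By the bounds (5) below, an update handles $\tilde O(\sum_\ell m_\ell^ks_\ell)=\tilde O(S^{1+7\eta}/\varepsilon^2)$ links in expectation, each at cost $\tilde O(d+S^{4\eta})$. ∎

**Remark 1 (Memory Complexity).** Each point lies on $\tilde O(S^{1+7\eta}/\varepsilon^2)$ paths, and each link is in at most $R$ watch lists. Apart from the points and the hash values and functions, the space used is $\tilde O(nS^{1+7\eta}/\varepsilon^2)$.

### 4.2 Correctness of Dynamic Updates

The next theorem lets us analyse $H$ as though it had just been built on the current dataset.

**Theorem 2.** After any fixed number of updates:

1. conditionally on the hash functions and $\xi$, the path orders and path offsets are mutually independent and uniform;
2. $H$ and the watch lists agree with their definitions in Section 3.

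*Proof.* We use induction on the updates. Given the hash functions, the contents of every bucket at every time are fixed. Inserting an element at a uniform position of a uniform order gives a uniform order, and so does deleting a specified element. Different paths and offsets use independent randomness. This proves the first statement.

For the second, destroyed links are withdrawn. Refreshed links are correct, because line 10 runs after all bucket sizes have been updated. Consider any other link $e$, on a path $P$ of a bucket $B$. It existed before the update, and neither $b_P$ nor $j_0:=\mathrm{cls}(B)$ has changed. Its candidates never change, so its watch list entries are still correct.

If $B$ is not a candidate, $e$ stays inactive. Otherwise, whether $e$ is active is determined by the signs (negative, zero or positive) of $\mathrm{cls}(B')-j_0$ over the other candidates $B'$. If $\mathrm{cls}(B')$ moves between $j$ and $j+1$, this sign changes only when $j_0\in\{j,j+1\}$. But then $e\in\mathcal W(B',j_0)$ would have been put in $Q$ on line 9. Hence the status and weight of $e$ are unchanged. ∎

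### 4.3 Approximation of the Laplacian

#### 4.3.1 Parameter Setup

Write $\sigma:=\ln S$ and $\varphi:=-\ln\kappa$. The function $\varphi$ is concave and non-decreasing, and we denote its right derivative by $\varphi'$. We apply Lemma 3 with the constant $N=N(\eta)$ chosen in Appendix B, and set:

- $k:=\lceil1/\eta\rceil$ and $R:=\lceil4\ln(n^2/\delta)\rceil$;
- $a_\ell:=t_\ell\,\varphi'(2t_\ell)$, or $a_\ell:=0$ if $t_\ell=\infty$;
- $q_\ell:=\lceil(a_\ell+\eta\sigma)/(k\beta)\rceil$ and $A_\ell:=k\beta q_\ell$;
- $m_\ell:=\lceil\ln(2k)\,e^{(1+\eta)A_\ell/k}\rceil$;
- $\Gamma_\ell:=2e^{2k\beta}S^{1+3\eta}e^{-(1-\eta)A_\ell}$;
- $s_\ell:=\lceil96\,\Gamma_\ell\,\varepsilon^{-2}\ln(4n/\delta)\rceil$.

These numbers and the scales $t_\ell$ do not depend on the data, and we treat them as precomputed. The choice of $a_\ell$ makes the collision probability of a table decay at about the rate that the kernel has at $2t_\ell$. A group then has roughly $e^{A_\ell}$ tables, with roughly $Se^{-A_\ell}$ paths per bucket.

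Concavity gives $0\le a_\ell\le\varphi(2t_\ell)-\varphi(t_\ell)\le\sigma$ when $t_\ell$ is finite. So at every level
$$a_\ell+\eta\sigma\le A_\ell\le a_\ell+\eta\sigma+k\beta\le(1+\eta)\sigma+k\beta.\tag{4}$$
It follows that $\Gamma_\ell\ge2$ and $e^{2\eta A_\ell}=O(S^{4\eta})$. Since $m_\ell^k=O(e^{(1+\eta)A_\ell})$ and $(1+\eta)/k\le2\eta$, we obtain
$$m_\ell=O(S^{4\eta}),\qquad m_\ell^k\,s_\ell=\tilde O(S^{1+7\eta}/\varepsilon^2).\tag{5}$$

#### 4.3.2 Spectral Guarantee

For a pair $\{x,y\}$, define its *overlap*
$$M(x,y):=\sum_{z\in X}\min\{w(x,z),w(y,z)\},$$
where $w(x,x)=1$. We first show that any path weighted by overlaps is spectrally dominated by a constant multiple of $G$. We then show that the weight of every active link is a small fraction of its overlap.

**Lemma 4.** For every path $P$ on a subset of $X$ and every $f\in\mathbb R^X$,
$$\sum_{\{x,y\}\in P}M(x,y)(f_x-f_y)^2\le8\,f^\top L_Gf.$$

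*Proof.* Let $E_x:=\sum_zw(x,z)(f_x-f_z)^2$, so that $\sum_xE_x=2f^\top L_Gf$. For every $z$,
$$(f_x-f_y)^2\le2(f_x-f_z)^2+2(f_y-f_z)^2.$$
Multiplying by $\min\{w(x,z),w(y,z)\}$ and summing over $z$ gives $M(x,y)(f_x-f_y)^2\le2E_x+2E_y$. Each point lies in at most two links of $P$, so the sum over $P$ is at most $4\sum_xE_x$. ∎

**Lemma 5.** Fix a pair $\{x,y\}$ of level $\ell$ and a group of that level. The pair has a candidate $B$ in this group with probability at least $1/2$, and
$$\mathbb E\big[\,w(x,y)\,|B|\ \big|\ B\text{ exists}\,\big]\le\Gamma_\ell\,M(x,y).$$

*Proof.* We drop the subscript $\ell$. By Lemma 3, a pool function agrees on $x$ and $y$ with probability $p\ge e^{-(1+\eta)A/k}$. A pool contains no such function with probability at most $e^{-mp}\le1/(2k)$. A union bound over the $k$ pools proves the first statement.

Condition on the existence of $B$. The $k$ chosen functions are independent, and each is distributed as a pool function conditioned to agree on $x$ and $y$. It suffices to show that for every $z\in X$,
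$$w(x,y)\Pr[z\in B]\le\Gamma\min\{w(x,z),w(y,z)\}.\tag{6}$$
Let $u:=\max\{D(x,z),D(y,z)\}/t$, with $u=0$ if $t=\infty$. If $u\le1$, the minimum in (6) is at least $2^{-\ell-1}\ge w(x,y)/2$, and (6) follows from $\Gamma\ge2$.

If $u>1$, the minimum equals $\kappa(ut)$. To lie in $B$, the point $z$ must agree with the farther of $x$ and $y$ on all $k$ chosen functions. Hence, by Lemma 3,
$$\Pr[z\in B]\le\left(\frac{(1+u/N)^{-N\beta q}}{p}\right)^k\le e^{(1+\eta)A}(1+u/N)^{-NA}.$$
Claim 1 in Appendix B states that
$$\frac{\kappa(t)}{\kappa(ut)}\,(1+u/N)^{-NA}\le e^{2k\beta}S^{1+3\eta}e^{-2A}.$$
Together with $w(x,y)\le2\kappa(t)$, these two inequalities give (6). ∎

**Lemma 6.** With probability at least $1-\delta/2$ over the hash functions, the following holds for every $\xi$. Every pair $\{x,y\}\subseteq X$ has an owner $B$, and $w(x,y)|B|\le4\Gamma_\ell M(x,y)$, where $\ell$ is the level of the pair.

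*Proof.* By Lemma 5 and Markov's inequality, each group independently supplies a candidate $B'$ with $w(x,y)|B'|\le2\Gamma_\ell M(x,y)$ with probability at least $1/4$. All $R$ groups fail with probability at most $e^{-R/4}\le\delta/n^2$. If one succeeds, the owner exists and has size less than $2|B'|$. There are at most $n^2/2$ pairs, so a union bound finishes the proof. ∎

**Theorem 3.** After any fixed number of updates, $H$ is an $\varepsilon$-approximation of $G$ with probability at least $1-\delta$.

*Proof.* We may assume $|X|\ge2$. Fix hash functions satisfying Lemma 6, and fix $\xi$. This determines all owners. Let $L_P$ be the Laplacian of the active links of a path $P$. By Theorem 2, $L_H=\sum_PL_P$, and the summands are independent.

Consider a pair of level $\ell$ with owner $B$. Each of the $s_\ell$ paths of $B$ links it with probability $2/|B|$. By (2) and (3), its expected weight in $H$ is
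$$s_\ell\cdot\frac2{|B|}\cdot\frac{\ln2}{s_\ell}\cdot\frac{|B|}{2\ln2}\cdot w(x,y)=w(x,y).$$
Thus $\sum_P\mathbb EL_P=L_G$.

By (3) and Lemma 6, an active link has weight at most $w(x,y)|B|/s_\ell\le4\Gamma_\ell M(x,y)/s_\ell$. Lemma 4 then gives
$$L_P\preceq\frac{32\,\Gamma_\ell}{s_\ell}\,L_G\preceq\rho L_G,\qquad\rho:=\frac{\varepsilon^2}{3\ln(4n/\delta)}.$$
All these Laplacians vanish on constant vectors, and $L_G$ is positive definite on their orthogonal complement. Apply Lemma 1 on that complement to the matrices $L_G^{-1/2}L_PL_G^{-1/2}$. The conditional failure probability is at most $2n\cdot\delta/(4n)=\delta/2$. ∎

**Corollary 1.** Let $\kappa$ be admissible and let $\eta,c>0$ be constants. One can maintain a graph with $\tilde O(n/\varepsilon^2)$ edges that is an $\varepsilon$-approximation of $G$ at all times, with probability at least $1-n^{-c}$. The expected amortised time per point insertion or deletion is
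$$\tilde O\big(d\,\min\{n,\,S(\kappa)^{1+\eta}\}/\varepsilon^4\big).$$

*Proof.* We may assume $\eta<1$. If $S(\kappa)^{1+\eta}>n$, maintain $H=G$ in $\tilde O(dn)$ time per update. Otherwise run Algorithm 1 with $S=\max\{2,S(\kappa)\}$, with $\eta/11$ and $\varepsilon/3$ in place of $\eta$ and $\varepsilon$, and with $\delta$ a small enough inverse polynomial for a union bound over all updates.

Assign the points to $n$ reusable vertex slots, and pass every change of $H$ to the structure of Lemma 2 with accuracy $\varepsilon/3$. A change of weight is a deletion followed by an insertion. These changes are independent of that structure's randomness, and (2) and (3) give $\log W=\tilde O(1)$. Unused slots stay isolated, because degrees are approximated. The result now follows from Theorems 1 and 3. ∎

**Remark 2 (Data Without a Minimum Weight).** For $0<\mu\le1$, the function $(\kappa+\mu)/(1+\mu)$ is admissible and at least $\mu/2$. Its doubling ratio is within a factor two of that of $\max\{\kappa,\mu\}$. On arbitrary data we can therefore sparsify the graph with weights $w(x,y)+\mu$, which is the regularisation used for spectral clustering by Amini et al. (2013). For the Gaussian kernel, taking $\mu=1/n$ adds at most $1$ to each degree and gives update time $\tilde O(d\,n^{1/2+\eta}/\varepsilon^4)$.

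**Remark 3 (Comparison to Deng et al., 2022).** When $S(\kappa)$ is bounded and $\varepsilon$ is fixed, the update time is $d\,\mathrm{polylog}(n/\tau)$, compared with their $n^{o(1)}$. This conclusion does not require log-convexity, as explained at the end of Appendix B.

### 4.4 Optimality of the Update Time

An algorithm is *explicit* if it maintains a weighted graph on the current dataset and spends at least one step on each edge it adds or removes. The algorithm of Corollary 1 is explicit. We construct one point that must have many edges in any approximation. The proof uses only that weighted degrees are preserved within a factor two.

**Theorem 4.** Let $\kappa$ be admissible, let $t>0$, and put $S_t:=\kappa(t)/\kappa(2t)$. There are $n$ points in dimension $O(\eta^{-2}\log n)$, with all weights at least $\kappa(2t)$, and a point $o$ among them such that every $\frac12$-approximation of their kernel graph has at least
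$$\tfrac18\min\{n-1,\ S_t^{1-\eta}\}$$
edges at $o$. Consequently, every explicit algorithm that is correct after each update with probability at least $1/2$ has expected amortised update time $\Omega(\min\{n,S_t^{1-\eta}\})$ on some oblivious sequence.

*Proof.* Draw $n-1$ uniform words of length $g:=\lceil24\ln(n)/\eta\rceil$ over an alphabet of size $\lceil4/\eta\rceil$. By the Chernoff bound, two words agree in more than $\eta g/2$ positions with probability at most $e^{-\eta g/12}\le n^{-2}$. So there is a choice in which no two words do.

Encode each letter by a standard basis vector, and let $o$ be the origin. On $0/1$ vectors, both versions of $D$ equal the Hamming distance. After rescaling, the encoded words form a set $Y$ with
$$D(o,y)=t,\qquad(2-\eta)t\le D(y,y')\le2t\qquad\text{for distinct }y,y'\in Y.$$
Log-convexity gives
$$w(y,y')\le\kappa((2-\eta)t)\le\kappa(t)^\eta\kappa(2t)^{1-\eta}=\kappa(t)\,S_t^{-(1-\eta)}.$$
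In $G$, the point $o$ therefore has weighted degree $(n-1)\kappa(t)$, while each $y\in Y$ has weighted degree at most $\Delta:=\kappa(t)\big(1+(n-1)S_t^{-(1-\eta)}\big)$.

In a $\frac12$-approximation, $o$ has weighted degree at least $(n-1)\kappa(t)/2$. Each edge $\{o,y\}$ weighs at most the degree of $y$, which is at most $2\Delta$. The number of edges at $o$ is thus at least
$$\frac{n-1}{4\big(1+(n-1)S_t^{-(1-\eta)}\big)}\ge\frac18\min\{n-1,\ S_t^{1-\eta}\}.$$
Finally, insert $Y$, and then insert and delete $o$ alternately $n$ times. Every insertion of $o$ after which the algorithm is correct must create this many edges, and the sequence has fewer than $3n$ updates. ∎

**Remark 4.** Choosing $t$ with $S_t$ close to $S(\kappa)$ shows that the exponent of $S(\kappa)$ in Corollary 1 is optimal for each admissible kernel, already in logarithmic dimension. Choosing $\kappa(2t)=\tau$ and using (1) gives the lower bounds of Table 1. For the regularised Gaussian graph of Remark 2, the bound is $\Omega(n^{1/2-\eta})$. So the insertion time $n^{1/4+o(1)}$ of Laenen et al. (2025) cannot be achieved under deletions by an explicit algorithm that preserves the degrees of that graph.

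## 5 DISCUSSION

Paths inside hash buckets are enough to maintain the full spectrum of a kernel graph. For log-convex kernels, the cost of doing so is governed by the doubling ratio alone.

The results have two limitations. The upper bound assumes oblivious updates, since an adversary who learns the hash functions can overload every candidate of a pair. The lower bound concerns explicit graphs, and does not rule out faster structures that only answer queries about the Laplacian. Removing either restriction, and replacing the factor $S^\eta$ by a polylogarithmic one, remain open.

## A Proof of Lemma 3

Let $Z$ be a standard normal variable. Since $\ln\Pr[Z\ge v]\sim-v^2/2$ as $v\to\infty$, we can choose $\beta\ge1$ with
$$\Pr[Z\ge\sqrt{2\beta}]>e^{-(1+\eta)\beta}.\tag{7}$$

### A.1 The Case $D(x,y)=\|x-y\|_1$

Put $\lambda:=\beta/t$. Independently in each coordinate, draw a width $v$ with density $\lambda^2ve^{-\lambda v}$, and cut the axis into intervals of that width with a uniform shift. Let $h(x)$ be the grid cell containing $x$. Two coordinates at distance $\Delta$ share an interval with probability
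$$\int_\Delta^\infty(1-\Delta/v)\,\lambda^2ve^{-\lambda v}\,dv=e^{-\lambda\Delta}.$$
Hence $\Pr[h(x)=h(y)]=e^{-\beta u}$. Both statements follow, the second because $N\ln(1+u/N)\le u$.

### A.2 The Case $D(x,y)=\|x-y\|_2^2$

Let $r\ge2\beta N$ be an integer constant, fixed below. Let $\Pi$ be an $r\times d$ matrix of independent centred Gaussians with variance $8\beta/(rt)$. Then $\Delta:=\|\Pi x-\Pi y\|_2$ satisfies $\Delta^2=8\beta u\,\chi_r^2/r$ in distribution.

In round $i=1,2,\dots$, shift the lattice $3\sqrt r\,\mathbb Z^r$ uniformly and independently, and place a ball of radius $\sqrt r$ at each lattice point. The balls of one round are disjoint. Let $h(x)$ record the first round in which $\Pi x$ is covered, together with the ball covering it. A round covers a given point with a probability $\theta>0$ that depends only on $r$. Drawing the shifts when first needed, we can evaluate $h$ in $O(d)$ expected time.

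Let $I(\Delta)$ be the fraction of the volume of such a ball that it shares with a translate at distance $\Delta$. Given $\Pi$, a round covers both points with the same ball with probability $\theta I(\Delta)$. It covers at least one of them with probability between $\theta$ and $2\theta$. The first round that covers either point decides whether they collide, so
$$I(\Delta)/2\le\Pr[h(x)=h(y)\mid\Pi]\le I(\Delta).$$

For the second statement, the intersection of the two balls is empty or lies in a ball of radius $\sqrt{r-\Delta^2/4}$. Thus $I(\Delta)\le(1-\Delta^2/(4r))_+^{r/2}\le e^{-\Delta^2/8}$, and
$$\Pr[h(x)=h(y)]\le\mathbb E\,e^{-\beta u\chi_r^2/r}=(1+2\beta u/r)^{-r/2}\le(1+u/N)^{-N\beta}.$$
The last step holds because $r/(2\beta)\ge N$ and $N\ln(1+u/N)$ is non-decreasing in $N$.

For the first statement, $I(\Delta)/2=\Pr[V_r\ge\Delta/2]$, where $V_r$ is the first coordinate of a uniform point in the centred ball of radius $\sqrt r$. For $u\le1$, the collision probability is therefore at least
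$$\Pr\Big[V_r\ge\sqrt{2\beta\chi_r^2/r}\Big],$$
with $V_r$ and $\chi_r^2$ independent. As $r\to\infty$, $V_r$ tends to $Z$ in distribution and $\chi_r^2/r$ tends to $1$ in probability. By (7), the displayed probability exceeds $e^{-(1+\eta)\beta}$ for all large $r$. We fix such an $r$, which depends only on $\eta$ and $N$. ∎

## B Deferred Details in Lemma 5

Since $2>1/\ln2$, there is a constant $U=U(\eta)\ge1$ such that
$$\frac2\eta\ln\Big(1+\frac{\eta u}2\Big)-2\ge\frac{\log_2u}\eta\qquad\text{for all }u\ge U.$$
Set $N:=\max\{2/\eta,\ U^2/(2\eta)\}$ and $\psi(u):=N\ln(1+u/N)$. Using $\ln(1+v)\ge v-v^2/2$ and the monotonicity of $\psi$ in $N$, we get
$$\psi(u)\ge u-\eta\quad(0\le u\le U),\qquad\psi(u)-2\ge\frac{\log_2u}\eta\quad(u\ge U).\tag{8}$$

**Claim 1.** Let $t=t_\ell$ be finite and let $A=A_\ell$. For every $u\ge1$,
$$\frac{\kappa(t)}{\kappa(ut)}\,(1+u/N)^{-NA}\le e^{2k\beta}S^{1+3\eta}e^{-2A}.$$

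*Proof.* Write $a=a_\ell$. Taking logarithms, we must show that
$$F(u):=\varphi(ut)-\varphi(t)-A(\psi(u)-2)\le(1+3\eta)\sigma+2k\beta.$$

Suppose first that $1\le u\le U$. The concave function $\varphi$ lies below its tangent at $2t$, so
$$\varphi(ut)-\varphi(t)\le\varphi(2t)-\varphi(t)+a(u-2)\le\sigma+a(u-2).\tag{9}$$
By (8) and (9), and because $A\ge a$ and $2-u\le1$,
$$F(u)\le\sigma+(A-a)(2-u)+\eta A\le\sigma+(A-a)+\eta A.$$
By (4), $A-a\le\eta\sigma+k\beta$ and $\eta A\le2\eta\sigma+k\beta$, which gives the required bound.

Now suppose that $u\ge U$. Applying the doubling ratio $\lceil\log_2u\rceil$ times gives $\varphi(ut)-\varphi(t)\le\sigma(1+\log_2u)$. By (8) and $A\ge\eta\sigma$, we have $A(\psi(u)-2)\ge\sigma\log_2u$. Hence $F(u)\le\sigma$. ∎

In the upper bound, log-convexity is used only to define $a_\ell\in[0,\sigma]$ and to prove (9). If $\kappa$ satisfies the other conditions of Definition 1, take $a_\ell:=\sigma$ instead. For $u\ge1$,
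$$\varphi(ut)-\varphi(t)\le\sigma\lceil\log_2u\rceil\le\sigma u=2\sigma+a_\ell(u-2),$$
which is (9) with one extra $\sigma$. After multiplying each $\Gamma_\ell$ by $S$, the same proofs give update time $\tilde O(d\,S^{2+\eta}/\varepsilon^4)$. This justifies Remark 3.
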